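\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Safe}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\td}{td}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Exact Order of State Ambiguity in Linear Systems\\
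Just Below $2s$-Sparse Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyber-physical system with spoofed sensors may be unable to tell its true state from several fake ones, and a safe controller must then protect all of them. This paper asks how many such plausible states a linear system can have when $s$ of its $p$ scalar sensors are attacked. There is only one under $2s$-sparse observability, and Tan, Ong, Tabuada, and Ames showed that there are finitely many under $s$-sparse observability. We consider $(2s-k)$-sparse observable systems of unrestricted state dimension. For fixed $s$ and $k$ with $1\le k\le s/12$, we prove that the worst-case number of plausible states is $\Theta(p^k)$ as $p\to\infty$. The upper bound is a classical packing bound. The new result is a family of real systems that attains it up to a factor depending only on $s$ and $k$. The family is built over a finite field, analyzed by a transcendence argument, and lifted to the integers. In the same regime, the best probability of safety that randomized control can guarantee over all such systems with a control barrier function is $\Theta(p^{-k})$. A nine-sensor example illustrates the link between ambiguity and safety.
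\end{abstract}

\section{Introduction}

Cyber-physical systems act on what their sensors report, so an adversary who controls a few sensors can cause physical harm. The spoofing of wheel speed sensors in \cite{shoukry2013} is a well-known demonstration. In a standard model of this threat, the adversary selects $s$ of the $p$ sensors of a linear plant and replaces their readings by arbitrary signals. The state can be reconstructed under every such attack exactly when the plant is $2s$-sparse observable, that is, observable after any $2s$ sensors are removed \cite{fawzi2014,shoukry2016}.

Tan, Ong, Tabuada, and Ames \cite{tan2024} studied safety when this condition fails, a situation they call a severe attack. They describe the set of \emph{plausible states}, those consistent with the data, and impose a control barrier function (CBF) condition at each of them. Under $s$-sparse observability the set is finite, with at most one element for each of the $\binom ps$ attack patterns \cite[Proposition~2]{tan2024}. They identify this combinatorial structure as the main obstacle to scaling their method. Their sequel \cite{tan2025} reduces the cost under the stronger assumption of eigenvalue observability, by working in one eigenspace at a time.

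How far can the count $\binom ps$ be lowered when the plant only narrowly misses $2s$-sparse observability? Suppose that it is $q$-sparse observable with $q=2s-k$. Its output sequences then form a real linear code of minimum distance greater than $q$ \cite{mishra2015}, and the packing argument for constant-weight codes \cite{johnson1962} leaves at most $O(p^k)$ plausible states. Over a \emph{finite} field with about $p$ elements, Reed--Solomon codes attain this order: roughly $p^{2s}$ error vectors share roughly $p^q$ syndromes, so some syndrome is shared by $\Omega(p^k)$ of them. See \cite{justesen2001,dumer2003} for such averaging arguments. A physical plant has a continuum of syndromes, and this averaging does not apply.

Less is known over the reals. Abo Khamis, Gilbert, Ngo, and Rudra \cite{abokhamis2014} initiated the study of list sizes in sparse approximation. In terms of the spark, which corresponds to sparse observability, they obtain the finiteness criterion and the bound $\binom ps$. Bhattiprolu, Guruswami, Lee, and Ren \cite{bglr2024} show that kernels of random sign matrices contain many sparse vectors, while any two independent vectors in them have a large joint support. Their estimates are designed for hardness reductions and do not determine the exponent of the list size. The only real cases we know in which the order $p^k$ was attained are $k=1$, $q=s$, and $q=s+1$. The last of these includes the orchard configurations on cubic curves \cite{greentao2013}.

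In this paper, we show that real plants attain the order $p^k$ for every $k$, provided that $s\ge 12k-9$. For fixed $s$ and $k$ in this range and all sufficiently large $p$, the results are as follows:
\begin{enumerate}
\item We construct a $(2s-k)$-sparse observable plant with $p$ scalar sensors, state dimension $p-2s+k$, and $\Omega(p^k)$ plausible states. The worst-case count is therefore $\Theta(p^k)$ (Theorem~\ref{thm:count}).
\item We deduce that the best probability of safety that can be guaranteed over all $(2s-k)$-sparse observable plants with a CBF is $\Theta(p^{-k})$ (Theorem~\ref{thm:safety}).
\end{enumerate}
Within this range, each missing unit of redundancy costs a full factor of $p$.

The construction borrows several ideas. Root sets of polynomials with prescribed leading coefficients were used for constant-weight codes by Graham and Sloane \cite{graham1980}. The additional sums that are constant on these root sets are an instance of Abel's theorem for singular curves \cite{serre1988}. Certifying real independence by reduction modulo a prime is familiar from Erd\H{o}s's construction in \cite{roth1951}, and Yekhanin \cite{yekhanin2026} recently combined finite-field moments with real lifts to build nonlinear codes. Controlling the supports of two-dimensional subspaces is the non-overlap property of \cite{bglr2024}. The main new step is Proposition~\ref{prop:rigid}, which establishes this property at the exact support size required by the packing bound.

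\medskip
\noindent\textbf{Notation:} We write $[p]=\{1,\dots,p\}$. The support of a vector $z$ is $\supp z$, and its weight is $\wt z=|\supp z|$. The matrix $C_\Gamma$ consists of the rows of $C$ indexed by $\Gamma$. A matrix with $q$ rows has \emph{full spark} if every $q$ of its columns are linearly independent. Constants in asymptotic statements about $p$ may depend on $s$ and $k$.

\section{Problem formulation}

We use the model of \cite{tan2024},
\begin{equation}\label{eq:system}
\begin{aligned}
x(\tau+1)&=Ax(\tau)+Bu(\tau),\\
y(\tau)&=Cx(\tau)+e(\tau),\\
\Safe&=\{x\in\R^n: h(x):=Hx+g\ge 0\},
\end{aligned}
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, measurement $y\in\R^p$, attack $e\in\R^p$, and safe set $\Safe$. Each sensor is one entry of $y$. The data $\mathcal D_t$ consist of $u(0),\dots,u(t-1)$ and $y(0),\dots,y(t)$.

\begin{assumption}\label{ass:attack}
The vectors $e(\tau)$ are supported on a set of at most $s$ sensors, which is constant in time and unknown to the controller. They are otherwise arbitrary. The attacker knows the plant, its state, and the control law.
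\end{assumption}

\begin{definition}[Sparse observability]
For $q<p$, system \eqref{eq:system} is \emph{$q$-sparse observable} if $(A,C_\Gamma)$ is observable whenever $|\Gamma|\ge p-q$.
\end{definition}

\begin{definition}[Plausible states]
An initial state is \emph{plausible} for $\mathcal D_t$ if it produces these data under some attack allowed by Assumption~\ref{ass:attack}. The set of such states is $\X^0_t$.
\end{definition}

\begin{definition}[Control barrier function \cite{agrawal2017,tan2024}]
The map $h$ is a \emph{CBF} if there is $\gamma\in(0,1)$ such that every $x\in\R^n$ admits an input $u$ with
\begin{equation}\label{eq:cbf}
h(Ax+Bu)\ge(1-\gamma)h(x).
\end{equation}
\end{definition}

The first problem concerns the number of states that a safety filter has to protect.

\begin{problem}[Worst-case ambiguity]\label{prob:count}
For $s\le q<2s$, find the largest value $N(p,q,s)$ of $|\X^0_t|$ over all $q$-sparse observable systems with $p$ sensors, of any dimension $n$, and all data $\mathcal D_t$ with $t\ge n-1$.
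\end{problem}

If no input protects every plausible state, a controller can still take a chance. As in the online phase of \cite{tan2024}, let data first be collected under prescribed inputs $u(0),\dots,u(n-2)$. A \emph{randomized controller} then chooses each $u(t)$, $t\ge n-1$, as a measurable function of $\mathcal D_t$ and a random seed. The seed is drawn at time $n-1$, independently of $x(0)$ and $\mathcal D_{n-1}$. The controller \emph{guarantees probability $\pi$} if
\[
\Pr\big[x(\tau)\in\Safe\text{ for all }\tau\ge n-1\big]\ge\pi
\]
for every attack and every initial state that leads to $x(n-1)\in\Safe$.

\begin{problem}[Guaranteed probability of safety]\label{prob:safety}
Find the supremum $\pi(p,q,s)$ of the probabilities that can be guaranteed for every $q$-sparse observable system with $p$ sensors in which $h$ is a CBF, and for all prescribed initial inputs. The controller may depend on the system.
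\end{problem}

\section{State ambiguity and the limits of safe control}

We first reduce Problem~\ref{prob:count} to counting sparse solutions of linear equations. We then study a family of linear relations among the roots of polynomials, turn it into real sensors, and apply the result to Problem~\ref{prob:safety}.

\subsection{Plausible states and sparse solutions}

The following is the classical packing bound \cite{johnson1962}, stated for our setting.

\begin{proposition}\label{prop:packing}
If $1\le k\le s$ and $q=2s-k<p$, then $N(p,q,s)\le\binom pk\big/\binom sk$.
\end{proposition}

\begin{proof}
For each plausible state, choose a set of exactly $s$ sensors that supports an attack explaining the data. Suppose that the sets chosen for $x$ and $x'$ share $k$ sensors. Their union has at most $q$ elements, and its complement $\Gamma$ satisfies $C_\Gamma A^\tau(x-x')=0$ for $0\le\tau\le n-1$. Sparse observability gives $x=x'$. Hence each $k$-subset of $[p]$ lies in the set of at most one plausible state, while each such set contains $\binom sk$ of them.
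\end{proof}

For lower bounds we use the usual correspondence between sensor attacks and compressed sensing, as in \cite{fawzi2014,mao2022}.

\begin{proposition}\label{prop:reduction}
Let $M\in\Z^{q\times p}$ have full spark, with $q<p$. Let $e^1,\dots,e^L\in\R^p$ be distinct vectors of weight at most $s$ with $Me^1=\dots=Me^L$. Put $n=p-q$, let the columns of $C\in\Z^{p\times n}$ be a basis of $\ker M$, and take
\begin{equation}\label{eq:plant}
A=2I_n,\qquad B=I_n,\qquad H=\begin{bmatrix}I_n\\-I_n\end{bmatrix},\qquad g=\mathbf 1 .
\end{equation}
This system is $q$-sparse observable, and $h$ is a CBF. For any $\varepsilon>0$, the initial states $x^i$ and attacks $e^i(\cdot)$ defined by
\begin{equation}\label{eq:attack}
Cx^i=\varepsilon(e^1-e^i),\qquad e^i(\tau)=2^\tau\varepsilon e^i,\qquad i\in[L],
\end{equation}
produce identical measurements under identical inputs. In particular, $N(p,q,s)\ge L$.
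\end{proposition}

\begin{proof}
For $x\ne0$, the vector $Cx$ is a nonzero element of $\ker M$, so its weight exceeds $q$. This proves sparse observability. The input $u=-(1+\gamma)x$ satisfies \eqref{eq:cbf}. Since $e^1-e^i\in\ker M$, the states $x^i$ exist, and they are distinct. Finally, $CA^\tau x^i+e^i(\tau)=2^\tau\varepsilon e^1$ does not depend on $i$, and neither does the response to the inputs.
\end{proof}

\subsection{Relations among the roots of generic polynomials}

For the rest of this section, fix $k\ge1$ and $s\ge 12k-9$, and put
\[
d=k-1,\qquad r=s-d,\qquad q=2s-k=2s-d-1 .
\]
We will use the consequences
\begin{equation}\label{eq:params}
s\ge 12d+3,\qquad q<3r,\qquad q-s=r-1 .
\end{equation}
Our aim is a linear space that contains many $0/1$ vectors of weight $s$, but no two-dimensional subspace supported on $q$ coordinates. The coordinates will be elements of a field. The $0/1$ vectors will be the root sets of polynomials $f+a$, where $f$ is fixed and $a$ has $k$ free coefficients.

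Let $\F\subseteq\K$ be fields whose characteristic is zero or exceeds $3r$. We expand rational functions of an indeterminate $\zeta$ as Laurent series in $1/\zeta$ over $\K$. The degree of a series is its largest exponent, and $O(\zeta^j)$ denotes a series of degree at most $j$. For $v=1+O(\zeta^{-1})$, define the truncated logarithm
\[
\log v=\sum_{j=1}^{3r-1}\frac{(-1)^{j-1}}{j}(v-1)^j .
\]
It satisfies $\log(vv')=\log v+\log v'+O(\zeta^{-3r})$. For a monic polynomial $f$, put $\ell(f)=\log(\zeta^{-\deg f}f)$. In particular,
\begin{equation}\label{eq:logpoint}
\ell(\zeta-\alpha)=-\sum_{j=1}^{3r-1}\frac{\alpha^j}{j}\,\zeta^{-j}.
\end{equation}
Given a monic $f\in\K[\zeta]$ of degree $s$, consider the $\K$-linear space
\begin{equation}\label{eq:M}
\M=\Big\{\frac{a_1}{f}+\frac{a_2}{f^2}+O(\zeta^{-3r}):\ a_1,a_2\in\K[\zeta],\ \deg a_1\le d,\ \deg a_2\le 2d\Big\}.
\end{equation}
The first two terms in \eqref{eq:M} are $O(\zeta^{-r})$ and $O(\zeta^{-2r})$, respectively. By the coefficients of $f$ we mean its $s$ nonleading coefficients.

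\begin{definition}[Relations]\label{def:relation}
Let $S\subset\K$ be a finite set, each of whose points has a color in $[s]$. A vector $z\in\F^S$ is a \emph{relation on $S$} if
\begin{enumerate}[i.]
\item the sums of $z$ over the $s$ color classes have a common value $\sigma(z)$, an empty sum being zero;
\item the series $\Lambda(z):=\sum_{\alpha\in S}z_\alpha\,\ell(\zeta-\alpha)-\sigma(z)\,\ell(f)$ belongs to $\M$.
\end{enumerate}
\end{definition}

The relations form an $\F$-linear space. Adding or removing zero coordinates does not affect whether a vector is a relation.

Suppose that $\deg a\le d$ and that $f+a$ has $s$ distinct roots in $S$, one of each color. The indicator vector of these roots is a relation with $\sigma=1$, because
\begin{equation}\label{eq:abel}
\ell(f+a)-\ell(f)=\frac af-\frac{a^2}{2f^2}+O(\zeta^{-3r}).
\end{equation}
We call it a \emph{root relation}. Distinct polynomials $f+a$ and $f+a'$ share at most $d$ roots, so two root relations together occupy at least $2s-d>q$ points. Thus
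\begin{equation}\label{eq:oneroot}
\text{a set of at most $q$ points carries at most one root relation.}
\end{equation}

The difficulty is to control all the other relations. We first do so in characteristic zero. For a finite set $Y$, let $\td(Y)$ be the transcendence degree of $\F(Y)$ over $\F$. We use a standard fact \cite[Ch.~VIII, \S5]{lang2002}: in characteristic zero, an element of $\K$ is algebraic over a subfield $\E$ if and only if it is annihilated by every derivation of $\K$ that vanishes on $\E$.

\begin{lemma}\label{lem:moments}
Assume characteristic zero. Let $Y\subset\K$ be finite and nonempty, let $T\ge1$, and let $\mu:Y\to\F\setminus\{0\}$ satisfy
\[
\sum_{\alpha\in Y}\mu_\alpha\alpha^j=0,\qquad 0\le j<T .
\]
Then $|Y|>T$. If $Y'\subseteq Y$ and $|Y'|\le T-1$, every point of $Y'$ is algebraic over $\F(Y\setminus Y')$. In particular, $\td(Y)\le|Y|-T+1$.
\end{lemma}

\begin{proof}
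The first claim follows from the invertibility of Vandermonde matrices. For the second, apply a derivation $\partial$ that vanishes on $\F(Y\setminus Y')$ to the equations with $j\ge1$. This gives
\[
\sum_{\alpha\in Y'}(\mu_\alpha\,\partial\alpha)\,\alpha^{j-1}=0,\qquad 1\le j\le T-1 .
\]
This Vandermonde system forces $\partial\alpha=0$ on $Y'$. Taking $|Y'|=T-1$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:short}
Assume characteristic zero, that the coefficients of $f$ are algebraically independent over $\F$, and that $|S|\le q$. Let $z$ be a nonzero relation on $S$.
\begin{enumerate}[i.]
\item If $\sigma(z)=0$, then $\sum_\alpha z_\alpha\alpha^j=0$ for $0\le j<r$, and $\td(\supp z)\ge s-3d-1$.
\item If $\wt z\le s+d$, then $z$ is a multiple of a root relation.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part i.} Put $Y=\supp z$ and $\Lambda=\Lambda(z)$. The sum of the entries of $z$ is $s\sigma(z)=0$. Since $\Lambda\in\M$, we have $\Lambda=O(\zeta^{-r})$, and \eqref{eq:logpoint} gives the other stated equations. By \eqref{eq:logpoint}, the coefficients of $\Lambda$ lie in $\F(Y)$.

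Write $\Lambda$ as in \eqref{eq:M}. If $a_1=a_2=0$, the same equations hold for all $j<3r$, and Lemma~\ref{lem:moments} gives $|Y|>3r>q$, which is impossible. Let $i\in\{1,2\}$ be the first index with $a_i\ne0$, and put $\delta=\deg a_i$. Then
\[
\Lambda=\frac{a_i}{f^i}+O(\zeta^{-(i+1)r})=\frac{a_i}{f^i}\big(1+O(\zeta^{-\nu})\big),
\qquad \nu:=s-(i+1)d+\delta .
\]
Here $1\le\nu\le s$. The leading coefficient of $a_i$ equals that of $\Lambda$, so it lies in $\F(Y)$. Let $\E$ be obtained from $\F(Y)$ by adjoining the other $\delta$ coefficients of $a_i$. Since
\[
f^i=\frac{a_i}{\Lambda}\big(1+O(\zeta^{-\nu})\big),
\]
the $\nu-1$ highest nonleading coefficients of $f^i$ lie in $\E$. So do those of $f$, as one sees for $i=2$ by solving for them in turn. These coefficients are algebraically independent over $\F$. Therefore $\nu-1\le\td(Y)+\delta$, which gives $\td(Y)\ge s-3d-1$.

\textit{Part ii.} If $\sigma(z)=0$, then Part i and Lemma~\ref{lem:moments} with $T=r$ give
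\[
\wt z\ge(s-3d-1)+(r-1)=2s-4d-2>s+d .
\]
We may therefore scale $z$ so that $\sigma(z)=1$. Write $\Lambda(z)$ as in \eqref{eq:M}. By \eqref{eq:abel},
\begin{equation}\label{eq:match}
\sum_\alpha z_\alpha\,\ell(\zeta-\alpha)-\ell(f+a_1)=O(\zeta^{-2r}).
\end{equation}
In an algebraic closure of $\K$, let $Y$ be the union of $\supp z$ and the set of roots of $f+a_1$. Then $|Y|\le 2s+d$. For $\alpha\in Y$, let $\mu_\alpha$ be $z_\alpha$ minus the multiplicity of $\alpha$ as a root of $f+a_1$, where $z$ is extended by zero. We have $\sum_\alpha\mu_\alpha=s-s=0$, and \eqref{eq:match} gives $\sum_\alpha\mu_\alpha\alpha^j=0$ for $1\le j<2r$.

Suppose that $\mu\ne0$. Applying Lemma~\ref{lem:moments} to $\supp\mu$ and then adjoining the remaining points of $Y$, we get
\[
\td(Y)\le|Y|-2r+1\le 3d+1 .
\]
However, $\F(Y)$ contains the coefficients of $f+a_1$, and $s-d-1$ of these are coefficients of $f$. Thus $s-d-1\le 3d+1$, contradicting \eqref{eq:params}.

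Hence $\mu=0$, and $z$ lists the multiplicities of the roots of $f+a_1$. These are nonnegative integers that sum to one on each color class, so $z$ is a root relation.
\end{proof}

Lemma~\ref{lem:short} identifies the relations of weight close to $s$. Relations of weight close to $2s$ are more varied, and we do not classify them. Instead, we show that two independent relations on $q$ points would make those points depend on at most $9d$ parameters. By Lemma~\ref{lem:short}, that is too few.

\begin{proposition}\label{prop:rigid}
Assume characteristic zero and $|S|\le q$. Suppose that, for each $\alpha\in S$, the coefficients of $f$ together with $\alpha$ are algebraically independent over $\F$. Then the space of relations on $S$ has dimension at most one.
\end{proposition}

\begin{proof}
Suppose that $U$ is a two-dimensional space of relations.

\textit{Step 1: Differentiating the relations.} Consider the derivations of $\K$ that vanish on $\F$ and on the coefficients of $f$. They form a vector space over the infinite field $\K$. For each $\alpha\in S$, those annihilating $\alpha$ form a proper subspace. We can therefore choose such a derivation $\partial$ with $\partial\alpha\ne0$ for all $\alpha\in S$.

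Let $\partial$ act on series coefficient by coefficient. It annihilates $f$ and does not increase degrees, so $\partial\M\subseteq\M$. For $z\in U$, put
\[
R_0(z)=\sum_{\alpha\in S}\frac{z_\alpha\,\partial\alpha}{\zeta-\alpha}.
\]
By \eqref{eq:logpoint}, $R_0(z)=-\partial\Lambda(z)+O(\zeta^{-3r})$. Hence $R_0(z)\in\M$, and we can write
\begin{equation}\label{eq:R0}
R_0=\frac{b_1}{f}+\frac{b_2}{f^2}+O(\zeta^{-3r}),\qquad \deg b_1\le d,\quad\deg b_2\le 2d .
\end{equation}
By choosing $b_1,b_2$ on a basis of $U$, we make them $\F$-linear in $z$. Define
\[
R_1=fR_0-b_1,\qquad R_2=fR_1-b_2 .
\]
It follows from \eqref{eq:R0} that
\begin{equation}\label{eq:degrees}
\deg R_0\le d-s,\qquad \deg R_1\le 2d-s,\qquad \deg R_2\le 3d-s .
\end{equation}

\textit{Step 2: A polynomial of small degree.} Let $\Pi=\prod_{\alpha\in S}(\zeta-\alpha)$, and define
\begin{equation}\label{eq:Phi}
\Phi_z=\Pi\,(R_0R_2-R_1^2)=\Pi\,(b_1R_1-b_2R_0).
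\end{equation}
The two expressions agree because $R_0R_2-R_1^2=R_0(fR_1-b_2)-R_1(fR_0-b_1)$. The second expression shows that $\Phi_z$ is a polynomial. The first, together with \eqref{eq:degrees}, shows that
\[
\deg\Phi_z\le q+4d-2s=3d-1 .
\]
The residues of $R_0$ and $R_1$ at $\alpha\in S$ are $z_\alpha\partial\alpha$ and $f(\alpha)z_\alpha\partial\alpha$. Writing $\Pi'=d\Pi/d\zeta$, we obtain
\begin{equation}\label{eq:Phival}
\Phi_z(\alpha)=\Pi'(\alpha)\,z_\alpha\,\partial\alpha\,\big(b_1(\alpha)f(\alpha)-b_2(\alpha)\big),\qquad\alpha\in S .
\end{equation}

We claim that if $z\ne0$ and $\Phi_z=0$, then $z$ is a multiple of a root relation. By \eqref{eq:Phival}, the polynomial $b_1f-b_2$ vanishes on $\supp z$. If it were the zero polynomial, then $\deg b_2<s$ would force $b_1=b_2=0$, and so $R_0=O(\zeta^{-3r})$. This is impossible, since $\Pi R_0$ is a nonzero polynomial and hence $\deg R_0\ge-q>-3r$. Therefore $\wt z\le\deg(b_1f-b_2)\le s+d$, and Lemma~\ref{lem:short}.ii proves the claim.

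\textit{Step 3: Counting parameters.} The map $z\mapsto\Phi_z$ is quadratic. For a basis $z',z''$ of $U$, each $\Phi_z$ is thus an $\F$-linear combination of $\Phi_{z'}$, $\Phi_{z''}$, and $\Phi_{z'+z''}$. These three polynomials have at most $9d$ coefficients in total. Let $\E$ be the field that the coefficients generate over $\F$.

For each $\alpha\in S$, choose a nonzero $z\in U$ with $z_\alpha=0$. By \eqref{eq:Phival}, $\Phi_z(\alpha)=0$. If $\Phi_z\ne0$, then $\alpha$ is algebraic over $\E$. Otherwise, by Step 2, $S$ carries a root relation whose support avoids $\alpha$. This root relation is unique by \eqref{eq:oneroot}, so the second case occurs for at most $|S|-s\le r-1$ points $\alpha$.

Finally, choose a nonzero $z^0\in U$ with $\sigma(z^0)=0$. All but at most $r-1$ points of $\supp z^0$ are algebraic over $\E$. By Lemma~\ref{lem:short}.i, Lemma~\ref{lem:moments} applies to $z^0$ with $T=r$, so the remaining points are algebraic over $\E$ as well. Using Lemma~\ref{lem:short}.i once more,
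\[
s-3d-1\le\td(\supp z^0)\le 9d ,
\]
which contradicts \eqref{eq:params}.
\end{proof}

The hypothesis of Proposition~\ref{prop:rigid} involves one point of $S$ at a time. Over a finite field, a bounded-degree version of it can therefore be enforced by discarding individual points.

\subsection{Worst-case sensor design}

Call a pair $(f,\alpha)$ \emph{$D$-generic} if the $(s+1)$-tuple formed by the coefficients of $f$ and by $\alpha$ is not a zero of any nonzero polynomial over $\F$ of total degree at most $D$.

\begin{corollary}\label{cor:finite}
There is an integer $D\ge3r$, depending only on $s$ and $k$, with the following property. If $\F\subseteq\K$ have characteristic greater than $D$, if $|S|\le q$, and if $(f,\alpha)$ is $D$-generic for every $\alpha\in S$, then the space of relations on $S$ has dimension at most one.
\end{corollary}

\begin{proof}
Otherwise each $D\ge 3r$ has a counterexample, consisting of fields $\F_D\subseteq\K_D$, a polynomial, a colored set, and two independent relations. Restrict to infinitely many $D$ for which the sets have the same size and, after numbering their points, the same coloring. Take a nonprincipal ultraproduct $\F\subseteq\K$ of these pairs of fields. By \L o\'s's theorem \cite[Theorem~4.1.9]{chang1990}, a first-order statement holds in the ultraproduct exactly when it holds for a set of indices in the ultrafilter. In particular, $\K$ has characteristic zero.

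Being a relation means that finitely many polynomial equations, with coefficients in $\Z[1/(3r)!]$, hold among $z$, the points of $S$, and the coefficients of $f$ and of some $a_1,a_2$. Distinctness of points and independence of two vectors are also first-order conditions. We thus obtain a monic $f\in\K[\zeta]$ of degree $s$ and a colored set $S\subset\K$ of at most $q$ points that carries two independent relations.

Suppose that a nonzero polynomial over $\F$, of degree $D_0$, vanishes at $(f,\alpha)$ for some $\alpha\in S$. Then infinitely many of the counterexamples contain a pair that is not $D_0$-generic. This is false once $D\ge D_0$. The hypotheses of Proposition~\ref{prop:rigid} therefore hold, a contradiction.
\end{proof}

We can now answer Problem~\ref{prob:count} in the stated range.

\begin{theorem}\label{thm:count}
Let $k\ge1$, $s\ge12k-9$, and $q=2s-k$. There are $c>0$ and $p_0>2s$, depending only on $s$ and $k$, such that for every $p\ge p_0$,
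\begin{equation}\label{eq:main}
c\,p^k\le N(p,q,s)\le\binom pk\Big/\binom sk .
\end{equation}
More precisely, there are a full-spark matrix $M\in\Z^{q\times p}$ and a vector $v\in\Z^q$ such that $Me=v$ has at least $cp^k$ real solutions of weight $s$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:packing} and~\ref{prop:reduction}, it suffices to construct $M$ and $v$. Take $D$ from Corollary~\ref{cor:finite}, and set
\[
\kappa=\binom{D+s+1}{s+1}+1,\qquad \rho=s+3r\kappa .
\]
By Bertrand's postulate, there is a prime $P$ with $p^{1/\kappa}/2\le P\le p^{1/\kappa}$. We take $p_0$ large enough that $P\ge 2s^2D(2s)^s$. Let $\F\subset\K$ be the fields with $P$ and $Q=P^\kappa$ elements, so that $2^{-\kappa}p\le Q\le p$. Color $\K$ with $s$ colors, using each at least $Q/(2s)$ times.

\textit{Step 1: Many root relations on generic points.} Consider the pairs $(\beta,a)$ in which $\beta\in\K^s$, each $\beta_i$ has color $i$, and $a\in\K[\zeta]$ has degree at most $d$. There are at least $(2s)^{-s}Q^{s+k}$ of them. To each pair associate
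\[
f=\prod_{i=1}^s(\zeta-\beta_i)-a .
\]
Call the pair bad if $(f,\beta_i)$ is not $D$-generic for some $i$.

For fixed $i$, the polynomial map $(\beta,a)\mapsto(f,\beta_i)$ has degree at most $s$. Over an algebraic closure, and without the color restriction, it is surjective: given $(f,\alpha)$, take $a=-f(\alpha)$ and list the roots of $f+a$ with $\alpha$ in position $i$. Composing it with a nonzero polynomial of degree at most $D$ therefore gives a nonzero polynomial of degree at most $sD$ in $s+k$ variables. By the Schwartz--Zippel bound, the latter has at most $sDQ^{s+k-1}$ zeros in $\K^{s+k}$.

There are $P^{\kappa-1}=Q/P$ polynomials over $\F$ of degree at most $D$ in $s+1$ variables. The number of bad pairs is thus at most
\[
s\cdot\frac QP\cdot sDQ^{s+k-1}\le\tfrac12(2s)^{-s}Q^{s+k}.
\]
There are $Q^s$ monic polynomials of degree $s$, so some $f$ is associated with at least $\frac12(2s)^{-s}Q^k$ pairs that are not bad. These pairs have distinct $\beta$, because $\beta$ and $f$ determine $a$.

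Fix this $f$, and let $\Omega=\{\alpha\in\K:(f,\alpha)\text{ is $D$-generic}\}$. The set $Z_0\subseteq\{0,1\}^\Omega$ of root relations on $\Omega$ satisfies
\[
|Z_0|\ge\tfrac12(2s)^{-s}Q^k .
\]

\textit{Step 2: Lifting to the integers.} Express $\sigma(z)$ as $\chi^\top z$, where $\chi$ is the indicator vector of the first color. Condition i of Definition~\ref{def:relation} consists of $s-1$ linear equations over $\F$. Condition ii involves only the coefficients of $\zeta^{-1},\dots,\zeta^{-(3r-1)}$. It consists of fewer than $3r$ linear equations over $\K$, or fewer than $3r\kappa$ over $\F$. The relations on $\Omega$ are therefore the kernel modulo $P$ of a matrix
\[
J\in\{0,\dots,P-1\}^{\rho\times\Omega}.
\]
For $z\in Z_0$, each entry of the integer vector $Jz$ is a multiple of $P$ between $0$ and $s(P-1)$. Thus $Jz$ takes at most $s^\rho$ values. Choose $w\in\Z^\rho$ and $Z\subseteq Z_0$ with $|Z|\ge s^{-\rho}|Z_0|$ and $Jz=Pw$ for all $z\in Z$. Put
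\[
J'=J-Pw\chi^\top .
\]
Since $\chi^\top z=1$, we have $J'z=0$ over the integers for all $z\in Z$. Also, $J'\equiv J \pmod P$. The real rank of an integer matrix is at least its rank modulo $P$. By Corollary~\ref{cor:finite}, every set of at most $q$ columns of $J'$ therefore has a real kernel of dimension at most one.

\textit{Step 3: Adding one equation.} By Step 2, the vectors of weight at most $q$ in the real kernel of $J'$ lie on finitely many lines. Choose an integer vector $\xi$ that is orthogonal to none of these lines, and put
\[
M_0=\begin{bmatrix}J'\\ \xi^\top\end{bmatrix}.
\]
Every set of at most $q$ columns of $M_0$ is independent. Each $z\in Z$ has weight $s\le q$, so $\xi^\top z\ne0$. The vectors $e^z=z/(\xi^\top z)$ have distinct supports of size $s$, and all satisfy $M_0e^z=(0,\dots,0,1)^\top$.

\textit{Step 4: Adjusting the dimensions.} Let $M_1$ be block diagonal with blocks $M_0$ and $I_{p-|\Omega|}$, and extend each $e^z$ by zeros. Any $q$ columns of $M_1$ are independent. For a matrix $G$ with $q$ rows, each $q\times q$ minor of $GM_1$ is thus a nonzero polynomial in the entries of $G$. Choose an integer $G$ at which none of these polynomials vanishes. Then $M=GM_1$ has full spark, and $v=Me^z$ is an integer vector that does not depend on $z\in Z$. Finally,
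\[
|Z|\ge\tfrac12(2s)^{-s}s^{-\rho}2^{-\kappa k}\,p^k ,
\]
and the coefficient of $p^k$ depends only on $s$ and $k$.
\end{proof}

Two features keep the loss in Step 2 constant. The root relations have entries $0$ and $1$, and the number $\rho$ of equations does not grow with $p$.

\begin{remark}
The safety filter of \cite{tan2024} forms one block of CBF constraints for each plausible state. By Theorem~\ref{thm:count}, any method that lists these states must produce $\Omega(p^k)$ of them in the worst case, however it finds them. This does not by itself give a running-time bound for methods that avoid such a list.
\end{remark}

\subsection{Guaranteed probability of safety}

The next result applies to every controller, whether or not it lists plausible states or uses a CBF.

\begin{theorem}\label{thm:safety}
Let $k\ge1$, $s\ge12k-9$, and $q=2s-k$, and take $c$ and $p_0$ from Theorem~\ref{thm:count}. For every $p\ge p_0$,
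\[
\binom sk\Big/\binom pk\le\pi(p,q,s)\le\frac1{c\,p^k}.
\]
The upper bound holds on a single system, with data for which every plausible trajectory lies in $\Safe$ at times $0,\dots,n-1$.
\end{theorem}

\begin{proof}
\textit{Lower bound:} At time $n-1$, draw an element of $\X^0_{n-1}$ uniformly at random. Propagate it through the dynamics, ignore later measurements, and apply inputs that satisfy \eqref{eq:cbf} along the propagated trajectory. By Proposition~\ref{prop:packing}, the drawn element is the true initial state with probability at least $\binom sk/\binom pk$. In that event, $h(x(n-1))\ge0$ implies $h(x(\tau))\ge0$ for all $\tau\ge n-1$.

\textit{Upper bound:} Apply Proposition~\ref{prop:reduction} to the $L\ge cp^k$ solutions from Theorem~\ref{thm:count}, and prescribe $u(0)=\dots=u(n-2)=0$. The finite set $\X^0_{n-1}$ scales linearly with $\varepsilon$. For small $\varepsilon$, every plausible trajectory therefore lies in $\Safe=[-1,1]^n$ up to time $n-1$.

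Fix a controller and a value of its seed. By induction on time, the $L$ scenarios in \eqref{eq:attack} generate the same measurements and the same inputs. The states in scenarios $i$ and $j$ then differ by $2^\tau(x^i-x^j)$ at time $\tau$. Since $\Safe$ is bounded, at most one scenario remains safe forever. Averaging over the seed, the $L$ probabilities of safety sum to at most one. One of them is at most $1/L$.
\end{proof}

\begin{remark}
The plant in this proof is $s$-sparse observable, has $p>2s$, and has a CBF. It thus meets every hypothesis of \cite[Theorem~1]{tan2024} except the kernel condition. Its data also pass the initial containment test of \cite[Theorem~3]{tan2024}. In the range of Theorem~\ref{thm:safety}, replacing the kernel condition by $(2s-k)$-sparse observability lowers the guaranteed probability of safety from one to $\Theta(p^{-k})$.
\end{remark}

\section{A nine-sensor example}

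The plants of Theorem~\ref{thm:count} are too large to display. We illustrate Proposition~\ref{prop:reduction} with the classical configuration of collinear triples on a cubic curve, for which $s=3$, $q=4$, and $k=2$. These parameters lie outside the range of the theorem.

Index nine sensors by $\alpha\in\{-4,\dots,4\}$, and let column $\alpha$ of $M$ be $(1,\alpha,\alpha^2,\alpha^3)^\top$. This matrix has full spark. We have $n=5$, and the columns of $C$ can be taken to be the five shifts of $(1,-4,6,-4,1)^\top$. For a set $E$ of three sensors, define
\begin{equation}\label{eq:divided}
e^E_\alpha=\prod_{\beta\in E\setminus\{\alpha\}}\frac1{\alpha-\beta}\quad(\alpha\in E),
\qquad e^E_\alpha=0\quad(\alpha\notin E).
\end{equation}
These are the weights of a divided difference, so
\[
Me^E=\Big(0,\ 0,\ 1,\ \sum_{\alpha\in E}\alpha\Big)^\top .
\]
The first three entries determine a vector supported on $E$. Hence the solutions of $Me=(0,0,1,0)^\top$ of weight at most three correspond to the triples with sum zero:
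\[
\{-\alpha,0,\alpha\}\ \ (\alpha=1,2,3,4),\qquad \pm\{1,2,-3\},\qquad \pm\{1,3,-4\}.
\]
The plant \eqref{eq:plant} has exactly eight plausible states under the attack \eqref{eq:attack}. For comparison, there are $\binom93=84$ attack patterns, and Proposition~\ref{prop:packing} allows at most $12$ states. By the argument of Theorem~\ref{thm:safety}, no controller guarantees a probability of safety above $1/8$.

The example also shows why Section~III needs a different construction. Take the Vandermonde matrix with $q$ rows and nodes $1,\dots,p$, and use \eqref{eq:divided} with $|E|=s$. The last $q-s$ entries of $Me^E$ are the complete symmetric polynomials in $E$ of degrees $1,\dots,q-s$, and the other entries are constant. The polynomial of degree $j$ takes $O(p^j)$ values, so the pigeonhole principle gives
\[
\Omega\big(p^{\,s-(q-s)(q-s+1)/2}\big)
\]
solutions with a common right-hand side. This has the order $p^{2s-q}$ when $q=s$ or $q=s+1$. It falls short for every larger $q$, and it gives no growth once $q-s\ge\sqrt{2s}$.

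\section{Conclusions}

For fixed $k\ge1$ and $s\ge12k-9$, we have shown that a $(2s-k)$-sparse observable linear system with $p$ scalar sensors can have $\Theta(p^k)$ plausible states under $s$ attacks, and no more. In the same range, the probability of safety that a CBF and this level of redundancy can guarantee is $\Theta(p^{-k})$. Any improvement of these orders must use information about the plant beyond its sparse observability.

The result is asymptotic. The constant $c$ comes from a compactness argument, and we give no numerical estimate of it. The plants have state dimension $p-q$ and a single repeated eigenvalue, so they do not limit what can be achieved under eigenvalue observability. We have not determined the order of $N(p,2s-k,s)$ for $(s+9)/12<k\le s-2$. Whether real systems attain the packing order throughout that range remains open.

\begin{thebibliography}{99}

\bibitem{shoukry2013}
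Y.~Shoukry, P.~Martin, P.~Tabuada, and M.~Srivastava, ``Non-invasive spoofing attacks for anti-lock braking systems,'' in \emph{Cryptographic Hardware and Embedded Systems (CHES)}, 2013.

\bibitem{fawzi2014}
H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~6, 2014.

\bibitem{shoukry2016}
Y.~Shoukry and P.~Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~8, 2016.

\bibitem{tan2024}
X.~Tan, P.~Ong, P.~Tabuada, and A.~D. Ames, ``Safety of linear systems under severe sensor attacks,'' arXiv:2409.08413, 2024.

\bibitem{tan2025}
X.~Tan, P.~Ong, P.~Tabuada, and A.~D. Ames, ``Computationally efficient safe control of linear systems under severe sensor attacks,'' arXiv:2502.20718, 2025.

\bibitem{mishra2015}
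S.~Mishra, Y.~Shoukry, N.~Karamchandani, S.~Diggavi, and P.~Tabuada, ``Secure state estimation: Optimal guarantees against sensor attacks in the presence of noise,'' arXiv:1504.05566, 2015.

\bibitem{johnson1962}
S.~M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~3, 1962.

\bibitem{justesen2001}
J.~Justesen and T.~H{\o}holdt, ``Bounds on list decoding of MDS codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~4, 2001.

\bibitem{dumer2003}
I.~Dumer, D.~Micciancio, and M.~Sudan, ``Hardness of approximating the minimum distance of a linear code,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~1, 2003.

\bibitem{abokhamis2014}
M.~Abo~Khamis, A.~C. Gilbert, H.~Q. Ngo, and A.~Rudra, ``Sparse approximation, list decoding, and uncertainty principles,'' arXiv:1404.5190, 2014.

\bibitem{bglr2024}
V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren, ``Inapproximability of finding sparse vectors in codes, subspaces, and lattices,'' arXiv:2410.02636.

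\bibitem{greentao2013}
B.~Green and T.~Tao, ``On sets defining few ordinary lines,'' \emph{Discrete Comput. Geom.}, vol.~50, 2013.

\bibitem{graham1980}
R.~L. Graham and N.~J.~A. Sloane, ``Lower bounds for constant weight codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~1, 1980.

\bibitem{serre1988}
J.-P. Serre, \emph{Algebraic Groups and Class Fields}. Springer, 1988.

\bibitem{roth1951}
K.~F. Roth, ``On a problem of Heilbronn,'' \emph{J. London Math. Soc.}, vol.~26, 1951.

\bibitem{yekhanin2026}
S.~Yekhanin, ``Nonlinear fixed-distance codes via real lifts of moment configurations,'' arXiv:2610.19960, 2026.

\bibitem{agrawal2017}
A.~Agrawal and K.~Sreenath, ``Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation,'' in \emph{Robotics: Science and Systems}, 2017.

\bibitem{mao2022}
Y.~Mao, A.~Mitra, S.~Sundaram, and P.~Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' \emph{Automatica}, vol.~136, 2022.

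\bibitem{lang2002}
S.~Lang, \emph{Algebra}, revised 3rd ed. Springer, 2002.

\bibitem{chang1990}
C.~C. Chang and H.~J. Keisler, \emph{Model Theory}, 3rd ed. North-Holland, 1990.

\end{thebibliography}

\end{document}
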